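# Dimension-Independent Linear Convergence of Sinkhorn's Algorithm Can Fail for Overlapping Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

When the cost is bounded and the prescribed margins involve disjoint sets of variables, Sinkhorn's algorithm converges linearly at a rate independent of the size of the table. Choudhary and Lyu (2025) developed such a theory for two margins and general divergences, and asked whether it extends to general linear constraints. We show that the dimension-independent rate can fail already for the entropy with overlapping margins, that is, for iterative proportional fitting of hierarchical log-linear models. For every $\varepsilon>0$ we construct one large, cyclically ordered family of margins and one constant $\kappa$ with the following property. For every large $k$, there is a table whose reference measure and solution are within a factor $\kappa$ of uniform, but whose error after $k$ sweeps is at least $\exp(-(\log k)^{1+\varepsilon})$. The construction uses the progression-free sets of Behrend and Rankin. We also prove that, for every family of margins with bounded weights and a tame solution, a dimension-independent linear rate holds in a dimension-independent neighborhood of the solution. It holds globally after a quadratic modification of the divergence.

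## 1. Introduction

Fix finite sets $X_1,\dots,X_d$, a positive product probability measure $\mu$ on $\Omega=\prod_vX_v$, and a positive weight $\mathbf W=\mathbf C\mu$. Let $S_1,\dots,S_N$ be sets of variables, and prescribe a margin $\nu_a$ on each $S_a$. For a strictly convex divergence $f$, we study the generalized static Schrödinger bridge

$$
\mathbf Z:=\operatorname*{argmin}_{Z}\sum_{x\in\Omega}f(Z(x))\mathbf W(x)\quad\text{subject to}\quad (Z\mathbf W)_{S_a}=\nu_a\ \ \forall a. \tag{1}
$$

Three cases are classical. First, two singletons $S_a$ give matrix scaling, entropic optimal transport, and the problem of Choudhary and Lyu (2025). Second, disjoint sets give multi-marginal transport. Third, overlapping sets and the entropy give maximum likelihood estimation in hierarchical log-linear models, including discrete graphical models (Haberman, 1974).

A *potential* is a function $\theta=\sum_a\alpha_a(x_{S_a})$. Let $\psi$ be the convex conjugate of $f$. An interior solution of (1) has the form $\mathbf Z=\psi'(\theta^*)$ for a potential $\theta^*$. One *sweep* of the generalized Sinkhorn algorithm performs, for $a=1,\dots,N$, the update

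$$
\textbf{GSA:}\quad \theta\leftarrow\theta+\alpha(x_{S_a}),\quad\text{where }(\psi'(\theta+\alpha)\mathbf W)_{S_a}=\nu_a. \tag{2}
$$

Write $\theta_k$ for the potential after $k$ sweeps, $\pi_k=\psi'(\theta_k)\mathbf W$, and $\pi^*=\mathbf Z\mathbf W$. For $f(x)=x\log x-x$ and $\theta_0=0$, this is Sinkhorn's algorithm, or iterative proportional fitting (Deming & Stephan, 1940):

$$
\textbf{SA:}\quad \pi_0=\mathbf W,\qquad \pi\leftarrow\pi\cdot\nu_a/\pi_{S_a}. \tag{3}
$$

Choudhary and Lyu ask whether their non-asymptotic analysis extends to the coordinate descent problems of Luo and Tseng (1992), which include (2). We address the dimension-independent form of this question. If the sets $S_a$ are fixed, and $\mathbf C$ and $\mathbf Z$ are bounded above and below, is there a linear rate that does not depend on the sizes $|X_v|$?

### 1.1. Contributions

- The answer is no, even for (3). For a suitable fixed family of margins and a fixed bound on the data, the worst error over all table sizes is at least $\exp(-(\log k)^{1+\varepsilon})$. The potentials can reach size proportional to $k$ (Theorem 2.3).
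- For every family of margins, we prove a dimension-independent $L^\infty$ linear rate when $\mathbf C$ and $\psi''$ are bounded above and below. For general divergences and tame problems, this gives a local rate for (2) and a global rate for a modified iteration (Theorem 2.4).

### 1.2. Related works

#### 1.2.1. Dimension-independent rates

Franklin and Lorenz (1989) proved linear convergence for two margins using Hilbert's projective metric. For disjoint margins and bounded cost, Di Marino and Gerolin (2020) bounded the iterates, and Carlier (2022) obtained a linear rate. Lyu and Mukherjee (2024) and Choudhary and Lyu (2025) treated other divergences for two margins, using the fact that the updates are non-expansive in $L^\infty$. He (2026) gives dimension-free bounds for two margins under density conditions on the matrix. None of these results concerns overlapping margins.

#### 1.2.2. Overlapping margins and slow convergence

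Csiszár (1975) proved convergence of (3) on finite tables for arbitrary feasible margins. If the solution is positive, the convergence is linear with constants depending on the instance (Luo & Tseng, 1992). Peyré (2026) proves sublinear rates for iterative Bregman projections. The familiar slow examples have a limit with new zero entries, so that no optimal potential exists; see Wang (2026). In our examples, the initial and optimal potentials are uniformly bounded. To our knowledge, no earlier example rules out a dimension-independent linear rate in this regime.

Our arithmetic input is the construction of Behrend (1946) and Rankin (1961); see also Łaba and Lacey (2001). The use of such sets to obtain many lines with few multiple crossings goes back to Ruzsa and Szemerédi (1978). We also use the classical $2\times2\times2$ table with two depleted opposite corners (Haberman, 1974).

## 2. Statements of results

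**Assumption 2.1.** *The divergence $f$ is $C^2$ with $f''>0$ on the interior of its domain.*

The following is the tameness condition of Choudhary and Lyu, combined with a bound on the weights.

**Definition 2.2** (Tame problems). Let $\kappa\ge1$, and let $I$ be a compact interval in the interior of $\operatorname{dom}(f)$. Problem (1) is *$(\kappa,I)$-tame* if $\kappa^{-1}\le\mathbf C\le\kappa$ and its solution exists and takes values in $I$.

### 2.1. Slow convergence of Sinkhorn's algorithm

**Theorem 2.3** (No dimension-independent linear rate). *For every $\varepsilon>0$ there exist $d$, a list $S_1,\dots,S_N$ of pairwise incomparable sets of variables, and constants $\kappa,c,k_0>0$ with the following property. For every $k\ge k_0$ there is an instance of (1) with $f(x)=x\log x-x$, uniform $\mu$, and a probability measure $\pi^*$ as its solution, such that*

$$
\kappa^{-1}\mu\le\mathbf W\le\kappa\mu,\qquad \kappa^{-1}\mu\le\pi^*\le\kappa\mu,\qquad |\Omega|\le\exp\big((\log k)^{2+\varepsilon}\big),
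$$

*and the iteration (3) satisfies*

$$
\min\Big\{D_{KL}(\pi^*\|\pi_k),\ \sum_a\|(\pi_k)_{S_a}-\nu_a\|_1\Big\}\ge\exp\big(-(\log k)^{1+\varepsilon}\big),\qquad \|\theta_k-\theta^*\|_\infty\ge ck. \tag{4}
$$

The two errors in (4) are the dual objective gap and the usual stopping criterion. All the instances are $(\kappa,[\kappa^{-2},\kappa^2])$-tame, and the number of variables and the list of margins do not change with $k$.

Thus, for this list, no dimension-independent bound $C\exp(-c'k^\gamma)$ holds for any $\gamma>0$. Since the gap is non-increasing, the number of sweeps needed to reach gap $\Delta$ is not even polynomial in $\log|\Omega|$ and $\log(1/\Delta)$. The last inequality in (4) also rules out a dimension-independent a priori bound on the iterates.

### 2.2. A priori bounds and linear convergence

**Theorem 2.4** (Linear convergence for arbitrary margins). *Under Assumption 2.1, consider a $(\kappa,I)$-tame problem with any list $S_1,\dots,S_N$.*

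**(i)** *If $L^{-1}\le\psi''\le L$ on $\mathbb R$, there are $C$ and $\gamma<1$, depending only on $d,N,\kappa,L$, such that from every initial potential*

$$
\|\theta_k-\theta^*\|_\infty\le C\gamma^k\|\theta_0-\theta^*\|_\infty. \tag{5}
$$

**(ii)** *For general $f$, (5) holds whenever $\|\theta_0-\theta^*\|_\infty\le\varepsilon_0$. Here $\varepsilon_0>0$, $C$ and $\gamma<1$ depend only on $d,N,\kappa,f,I$.*

If $I$ is known, one can continue $\psi$ quadratically outside $f'(I)$. This leaves $\theta^*$ unchanged, and **(i)** gives a global rate for the modified iteration. Part **(ii)** shows that the phenomenon in Theorem 2.3 disappears when $\kappa$ is close enough to $1$.

## 3. Analysis

The mechanism behind Theorem 2.3 is as follows. Suppose a rare slice of the table has far too little mass, and the algorithm can restore it only slowly. We let some lines in this slice recover faster than the others. Where many fast lines cross, their corrections add up and overshoot. The crossing belongs to a second, rarer slice, which now looks overloaded and is pushed down further than the first. The process repeats, and the recovery times grow geometrically.

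We give the construction and the main argument here. The three lemmas and Theorem 2.4 are proved in Appendix A.

### 3.1. Construction of the tables

To make the slices become rare as slowly as possible, we need many lines with few multiple crossings.

**Lemma 3.1** (Behrend–Rankin sets). *Fix integers $s\ge1$ and $m>2^s$. For every large prime $n$ there is $R\subset\mathbb Z_n$ of density at least $\exp(-C(\log n)^{1/(s+1)})$, with $C=C(s,m)$, such that for all $u$ and all $v\ne0$, at most $2^s$ of the elements $u+v,\dots,u+mv$ lie in $R$.*

Fix an integer $s\ge2$ with $1/(s-1)<\varepsilon$, and put

$$
r=2^s,\qquad g=2000r^2,\qquad m=16g.
$$

We then choose, in order, a small $\delta>0$, a prime $q\ge1/\delta$, the constants $\ell,\tau$ of Lemma 3.2, primes $n_j$, and a large $t_0$. None of these depends on the number $J$ of levels. Constants in $O(\delta)$ depend only on $m$.

**Levels.** For a large prime $n_j$, take a set $R_j$ from Lemma 3.1 and discard elements until its density $\vartheta_j$ is between one half and one times $\exp(-(\log n_j)^{1/s})$. Let $n_{j+1}$ be a prime between $2q^2n_j/\vartheta_j$ and twice this number. If $n_0$ is large, then $m\sum_j\vartheta_j\le1/2$ and $\log n_{j+1}\le\log n_j+2(\log n_j)^{1/s}$. Hence

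$$
\log n_j=O\big((j+1)^{s/(s-1)}\big). \tag{6}
$$

Put $V=\prod_{j=0}^J\mathbb Z_{n_j}$ and $G=\mathbb Z_q\times V$. Define disjoint sets

$$
\mathcal T_j=\{b\in V:\ b_j\in R_j,\ \ b_{j'}\notin R_{j'}\text{ for all }j'\ne j\}.
$$

**Teams.** A *team* consists of $m$ variables $x_1,\dots,x_m\in G$. Under the uniform measure, $z_i=\sum_{i'}(i-i')x_{i'}$, for $1\le i\le m$, is a uniformly random arithmetic progression in $G$. Resampling $x_i$ fixes $z_i$ and resamples the common difference.

The $i$th *reading* of the team is $b$ if $z_i=(0,b)$, and is blank otherwise. The vector of readings is the team's *pattern*. If two readings are non-blank, all are. So a pattern is one of:

- *blank*, written $*$;
- *single*, written $b^i$, with only the $i$th reading non-blank;
- *full*, in which case the readings form a progression in $V$.

The law of the pattern given $z_i$ depends only on the $i$th reading. If that reading is blank, each other reading is non-blank with probability $1/q$ and is then uniform, and these events are disjoint. If it is $b$, the pattern is $b^i$ with probability $1-1/q$, and otherwise is full with a uniform common difference.

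Call a full pattern *$j$-degenerate* if its common difference has $j$th coordinate zero. Every other pattern has at most $r$ readings in $\mathcal T_j$. Let $\mathcal A_j$ be the set of patterns with all readings in $\mathcal T_j$. Its probability satisfies

$$
p_j\ge\frac{\vartheta_j}{q^2n_j}\Big(1-m\sum_{j'}\vartheta_{j'}\Big)\ge\frac1{n_{j+1}}. \tag{7}
$$

**Sites and lines.** Take three teams, indexed by $a\in\mathbb Z_3$, and a *switch* variable $\sigma\in\mathbb Z_2$. A *site* consists of the three patterns and $\sigma$.

For $b\in V$, the *line* $\lambda=(a,A,i,b,\sigma)$ is the set of sites with switch $\sigma$ where team $a$ has pattern $A$ and team $a+1$ has $i$th reading $b$. We call $a$ its *index*. The line is *fast* if, for some $j<J$,

$$
A\in\mathcal A_j,\qquad b\in\mathcal T_{j+1},\qquad \sigma\equiv j\pmod 2.
$$

All fast lines through a site have the same index. Indeed, fast lines of indices $a$ and $a+1$ would have consecutive levels, contradicting the parity condition.

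Define a function $\eta$ on sites as follows. If teams $a,a+1,a+2$ have patterns $A,b^i,*$ with $A$ full, set $\eta=m$ when $(a,A,i,b,\sigma)$ is fast and $\eta=1/2$ when it is not. On all other sites set $\eta=1$.

**Margins.** The *fine view* $(a,i)$ consists of team $a$, all variables of team $a+1$ except the $i$th, and $\sigma$. The *coarse view* $a$ consists of team $a$ alone. List each fine view once and each coarse view $2g$ times, giving $N_0=54g$ views. Write $E_F$ for conditional expectation given the view $F$ under the uniform measure. These operators commute and preserve functions of the site.

Add three bits $y_1,y_2,y_3$. Their *state* is $0$ if they agree, and is $l$ if $y_l$ differs from the other two. The two bits other than $y_l$ agree exactly in states $0$ and $l$, and

$$
\mathbf 1(\text{state}=0)=\sum_{l=1}^3\Big(\tfrac12\mathbf 1(\text{state}\in\{0,l\})-\tfrac16\Big). \tag{8}
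$$

Replace each listed view $F$ by a block of $\ell$ sets. The $l$th set consists of $F$ and the two bits other than $y_l$, with $l$ read modulo $3$. Finally, give each set one private extra bit. No density will depend on these bits, which only serve to make the sets incomparable. This defines $S_1,\dots,S_N$.

**Data.** Let $\pi^*$ have density $c_0\tau\eta$ in state $0$ and $c_0$ in the other states. For $\tau\le1/m$, the normalizing constant $c_0$ lies in $[1,4/3]$. Prescribe the margins of $\pi^*$, and put

$$
\mathbf W=\pi^*\exp\big(w_0\mathbf 1(\text{state}=0)\big),\qquad w_0=-\frac{gm}9\,t_0\,\mathbf 1(\text{team }0\text{ has pattern in }\mathcal A_0).
$$

By (8), $\log(\pi^*/\mathbf W)$ is a potential, so $\pi^*$ is the solution. Both densities are bounded above and below independently of $J$.

### 3.2. Reduced dynamics

All iterates are functions of the site and the state. Put $h=4\ell\tau/3$. Let $w(t_0+kh)$ be the restriction of $\log(\pi_k/\pi^*)$ to state $0$, and interpolate linearly in $t$. Define $\eta_F=E_F\eta$ and the *loads*

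$$
\rho_F=E_F[\eta e^w],\qquad \bar\rho_a(A,\sigma)=E[\eta e^w\mid\text{team }a\text{ has pattern }A,\ \sigma].
$$

Write $\rho(\lambda)$ for the load of the view $(a,i)$ on the line $\lambda=(a,A,i,b,\sigma)$.

**Lemma 3.2** (Reduction to a flow). *There are $\ell\ge3$ and $0<\tau\le1/m$, depending only on $m$ and $\delta$, such that for all $t\ge t_0$,*

$$
\dot w=\sum_F(\eta_F-\rho_F+\xi_F), \tag{9}
$$

$$
\rho_F\le4m^2,\qquad\bar\rho_a\le4m. \tag{10}
$$

*The sum runs over the listed views. Each $\xi_F$ is a function of the site with $E_F\xi_F=\xi_F$ and $|\xi_F|\le\delta$. At break points, derivatives are one-sided.*

Write $w_a(A,B,D)$ for the value of $w$ when teams $a,a+1,a+2$ have patterns $A,B,D$, suppressing $\sigma$. Define the *depth* of a pattern and the *excess* of a line by

$$
M_a(A,\sigma)=w(*,*,*)-w_a(A,*,*),
$$

$$
H(\lambda)=w_a(A,b^i,*)-w_a(A,*,*)-w_a(*,b^i,*)+w(*,*,*).
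$$

At a site $x$ with patterns $A^0,A^1,A^2$,

$$
w(x)=w(*,*,*)-\sum_aM_a(A^a,\sigma)+\sum_{\lambda\ni x}H(\lambda). \tag{11}
$$

This identity is immediate for a function of the site that depends on one view, and $w$ is a sum of such functions.

**Lemma 3.3** (A priori estimates). *If $\delta$ is small in terms of $m$, there is $C_1=C_1(m)$ such that the following hold at all times. We have $|w(*,*,*)|\le1$ and $M_a\ge-C_1$. For every site $x$ and every $a$,*

$$
w(x)\le C_1-M_a(A^a,\sigma)+\sum_{\text{fast }\lambda\ni x}H(\lambda). \tag{12}
$$

*For every full pattern $A$, with $E_D$ denoting expectation over a random pattern $D$,*

$$
\bar\rho_a(A,\sigma)=E_De^{w_a(A,*,D)}+O(\delta), \tag{13}
$$

$$
\dot M_a(A,\sigma)=17g\,\bar\rho_a(A,\sigma)+g\,\bar\rho_a(A,\sigma+1)-18g+O(\delta). \tag{14}
$$

*For every fast line $\lambda=(a,A,i,b,\sigma)$,*

$$
\dot H(\lambda)=m-1-\rho(\lambda)+\bar\rho_a(A,\sigma)+O(\delta). \tag{15}
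$$

### 3.3. Propagation of the error

**Proof of Theorem 2.3.** Put $t_j=(24r)^jt_0$. Read team indices modulo $3$ and switch values modulo $2$. We show by induction on $j\le J$ that

$$
M_j(A,j)\ge\frac{gm}9\,t_j\quad\text{at time }t_j,\text{ for every }A\in\mathcal A_j. \tag{16}
$$

The case $j=0$ is the initial condition. Assume (16), and abbreviate $M(A)=M_j(A,j)$.

*Step 1: bounds on the depth.* By (14), $\dot M\ge-2m$. Since $gm\,t_j/9\ge9rm\,t_{j+1}$,

$$
M(A)\ge7rm\,t_{j+1}\quad\text{throughout }[t_j,t_{j+1}]. \tag{17}
$$

When $\sigma=j$, no fast line passes through a site where teams $j,j+1$ have patterns $A,*$. Such a line would have level $j-1$, which has the wrong parity. For large $t_0$, (12) and (13) therefore give

$$
\bar\rho_j(A,j)\le1/2\quad\text{whenever }M(A)\ge t_0. \tag{18}
$$

At these times, (10) and (14) give $\dot M\le4gm$. Initially $M\le4gm\,t_0$, so

$$
M(A)\le4gm\,t\quad\text{for all }t\ge t_0. \tag{19}
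$$

*Step 2: the fast lines gain excess.* Let $j<J$. Fix $i$ and $b\in\mathcal T_{j+1}$, and consider $\lambda=(j,A,i,b,j)$. Let $Y(A)$ be the contribution to $\rho(\lambda)$ from sites where team $j+1$ is $(j+1)$-degenerate. Given the reading $b$, this event has probability $1/(qn_{j+1})$.

Write $E_A$ for the average over $A\in\mathcal A_j$. The bound $\bar\rho_{j+1}\le4m$ and (7) give

$$
E_AY(A)\le\frac{4m}{qn_{j+1}p_j}=O(\delta). \tag{20}
$$

All excesses start at zero, so (10) and (15) give $H\le5mt$ on every fast line. Each site of $\lambda$ not counted in $Y$ lies on at most $r$ fast lines. By (12),

$$
\rho(\lambda)\le m\exp\big(C_1-M(A)+H(\lambda)+5(r-1)mt\big)+Y(A).
$$

For large $t_0$, the first term is at most $1$ in two situations. One is $t\le t_j$ with $H(\lambda)\le-5rm\,t_j$. The other is $t\in[t_j,t_{j+1}]$, by (17). In both, (15) gives $\dot H(\lambda)\ge m-3-Y(A)$. Hence at time $t_{j+1}$,

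$$
H(\lambda)\ge-5rm\,t_j+(m-3)(t_{j+1}-t_j)-\int_{t_0}^{t_{j+1}}Y(A)\,dt.
$$

Averaging and using (20), we obtain

$$
E_AH(\lambda)\ge m\,t_{j+1}/2. \tag{21}
$$

*Step 3: the next slice is pushed down.* Fix $B\in\mathcal A_{j+1}$, $\sigma=j$, and $t=t_{j+1}$. A team is blank with probability at least $1/2$. So $\bar\rho_{j+1}(B,j)\le4m$ and Jensen's inequality yield

$$
E_Aw_j(A,B,*)\le\log(8m/p_j).
$$

In (11) for this site, the only nonzero excesses belong to $m$ lines covered by (21). Together with (19), this gives

$$
M_{j+1}(B,j)\ge\tfrac12m^2t-4gm\,t-1-\log(8m/p_j)\ge3gm\,t.
$$

By (6) and (7), a single large $t_0$ makes the last inequality valid for all $j$.

It remains to pass to the other switch value. Equation (14) gives

$$
\frac d{dt}\big(17M_{j+1}(B,j+1)-M_{j+1}(B,j)\big)=288g\big(\bar\rho_{j+1}(B,j+1)-1\big)+O(\delta)\ge-289g.
$$

Both depths start at zero. Therefore $M_{j+1}(B,j+1)\ge(3gm-289g)t/17\ge gm\,t/9$, which completes the induction.

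*Step 4: the error at sweep $k$.* Given $k$, choose $J$ with $t_J\le t_0+kh<t_{J+1}$. Then $J=O(\log k)$. By (17), $\|\theta_k-\theta^*\|_\infty\ge hk$.

Let $\mathcal E$ be the event that team $J$ has pattern in $\mathcal A_J$, that $\sigma=J$, and that the state is $0$. The mean of $\eta$ on $\mathcal E$ is $1+O(\delta)$. By (17) and (18), the mean of $\eta e^w$ there is at most $1/2$. Thus

$$
\pi^*(\mathcal E)-\pi_k(\mathcal E)\ge\tau p_J/32.
$$

By (8), $\mathbf 1_{\mathcal E}$ is a sum of three functions bounded by $1$, each depending on a different set $S_a$. So the total margin error is at least $\tau p_J/32$. Pinsker's inequality gives $D_{KL}(\pi^*\|\pi_k)\ge2(\tau p_J/32)^2$.

Finally, (6) and (7) give

$$
\log(1/p_J)=O\big((\log k)^{s/(s-1)}\big),\qquad \log|\Omega|=O\big((\log k)^{1+s/(s-1)}\big).
$$

Since $s/(s-1)<1+\varepsilon$, the theorem follows. $\square$

## 4. Conclusion

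For overlapping margins, bounded data and a tame solution do not force a dimension-independent linear rate for Sinkhorn's algorithm. The iteration can pass its error to ever rarer cells, where it takes ever longer to remove. A linear rate does hold near the solution, and globally after a quadratic continuation of $\psi$.

Our families of margins are large and specially ordered, and we do not classify the families for which the slowdown occurs. We also do not determine the exact worst-case rate. The exponent $1+\varepsilon$ comes from the density of Rankin's sets, which suggests that this rate is tied to quantitative questions in additive combinatorics.

## A. Postponed Proofs

***Proof of Lemma 3.1.*** We follow Rankin's induction. Put $r=2^s$. Call a set of integers *$D$-thin* if no nonconstant real polynomial of degree at most $D$ takes values in it at $r+1$ points of $\{1,\dots,m\}$.

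For any $r+1$ such points and any $D\le r$, the value vectors of polynomials of degree at most $D$ form a subspace cut out by finitely many integer linear equations. Let $\Gamma\ge2$ bound the sum of the absolute coefficients in each of these equations.

We claim that for $0\le j\le s$, the interval $[0,n)$ contains a $2^{s-j}$-thin set of density at least $\exp(-C(\log n)^{1/(j+1)})$. A singleton works for $j=0$, and also for bounded $n$.

For the step to $j+1$, put $D=2^{s-j-1}$, $p=\lceil(\log n)^{1/(j+2)}\rceil$ and $Q=\lfloor n^{1/p}\rfloor$. At least $n(2\Gamma)^{-p}$ integers have $p$ digits in base $Q$, all smaller than $Q/\Gamma$. By induction, $[0,pQ^2)$ contains a $2D$-thin set $R'$ of density $\vartheta'\ge\exp(-C(\log n)^{1/(j+2)})$. By averaging, some translate of $R'$ contains the sum of squared digits of at least a fraction $\vartheta'/2$ of these integers. They form a set $R$ of the required density.

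Suppose a nonconstant polynomial of degree at most $D$ takes values in $R$ at $r+1$ of the points. The linear equations hold digit by digit, since no carries occur. Each digit is therefore interpolated by a polynomial of degree at most $D$, and these are not all constant. Their sum of squares is nonconstant of degree at most $2D$, contradicting the thinness of $R'$. This proves the claim.

Finally, take a $1$-thin subset of $[0,n/\Gamma)$. For its elements, the equations for $D=1$ hold modulo $n$ only if they hold in $\mathbb Z$. Since $n>m$ is prime, a progression with $v\ne0$ has distinct terms. So at most $r$ of them lie in the set. $\square$

***Proof of Lemma 3.2.*** Put $K=4m^2$, and let $u_l$ be $\log(\pi/\pi^*)$ in state $l\in\{1,2,3\}$. We prove inductively that at the start of every sweep,

$$
\rho_F\le K,\qquad\|u_l\|_\infty\le2^{N_0+1}K\tau. \tag{22}
$$

Initially $u_l=0$ and all loads are at most $m$.

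The update for view $F$ that omits $y_l$ adds $\alpha$ to $w$ and $u_l$, and adds $\alpha'$ to $u_{l+1}$ and $u_{l+2}$, where

$$
\alpha=-\log\frac{\tau\rho_F+E_Fe^{u_l}}{\tau\eta_F+1},\qquad \alpha'=-\log\frac{E_Fe^{u_{l+1}}+E_Fe^{u_{l+2}}}2.
$$

In this proof, constants in $O(\tau)$ and $O(\tau^2)$ depend only on $m$ and $\ell$. Starting from (22), every increment in the sweep is $O(\tau)$, so the loads change by $O(\tau)$.

Let $\beta=\tau(\eta_F-\rho_F)$, evaluated at the start of the sweep, so that $|\beta|\le K\tau$. Up to $O(\tau^2)$, the sweep agrees with the linear recursion

$$
\alpha=\beta-E_Fu_l,\qquad\alpha'=-\tfrac12E_F(u_{l+1}+u_{l+2}).
$$

Consider one block of this recursion, starting with $\max_l\|u_l\|_\infty=U$. Let $d_l$ be $E_Fu_l$ just before the $l$th update, with the subscript of $u$ read modulo $3$. After that update,

$$
(E_Fu_l,E_Fu_{l+1},E_Fu_{l+2})=(\beta,d_{l+1},-d_{l+1}).
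$$

Thus $|d_1|,|d_2|\le U$, and $d_{l+1}=-(d_l+\beta)/2$ for $l\ge2$. It follows that $|d_l+\beta/3|\le2^{2-l}(U+K\tau)$. The block therefore adds $\sum_l(\beta-d_l)$ to $w$, which equals $4\ell\beta/3$ up to an error of at most $4(U+K\tau)$.

Suppose $U\le2^{2N_0+2}K\tau$ and $\ell$ is large in terms of $m$. Then the block maps $u_l$ to $(1-E_F)u_l$ plus a function bounded by $K\tau$. So $U$ grows to at most $2U+K\tau$ per block, and the assumed bound holds throughout the sweep.

Each $u_l$ is a sum of functions of single views, so the commuting product $\prod_F(1-E_F)$ annihilates it. At the end of the true sweep, therefore, $\|u_l\|_\infty\le2^{N_0}K\tau+O(\tau^2)$. Taking $\ell$ large and then $\tau$ small restores the second bound in (22) and gives (9) during this sweep.

Since $\sum_F(\eta_F+\xi_F)\le N_0(m+1)\le K$, equation (9) gives

$$
\dot\rho_F=E_F[\eta e^w\dot w]\le\rho_F(K-\rho_F).
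$$

This preserves the first bound in (22). Keeping the $m$ fine views $(a,i)$ in (9) and applying Jensen's inequality similarly gives $\frac d{dt}\bar\rho_a\le\bar\rho_a(K-m\bar\rho_a)$. This proves (10). $\square$

***Proof of Lemma 3.3.*** Here $C$ denotes constants depending only on $m$. Call a site *quiet* if no team is full. Consider times up to the first at which either $|w|=1$ at a quiet site, or $H=1$ on a non-fast line whose pattern $A$ is full. These quantities start at zero. We prove the estimates up to that time and show that it never occurs.

*Step 1: pointwise bounds.* A fiber of the view $(a,i)$ fixes $A$, $\sigma$, and the $i$th reading of team $a+1$. Its *base site* is $(A,b^i,*)$ or $(A,*,*)$, according to that reading, and has conditional probability $1-O(\delta)$. By (10), $w\le C$ at every base site. Hence

$$
M_a\ge-C,\qquad H(\lambda)-M_a(A,\sigma)\le C\quad\text{for }\lambda=(a,A,i,b,\sigma).
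$$

Every non-fast line has $H\le4$: if $A$ is not full, its excess involves four quiet sites. Now (11) gives (12). It also shows that $w\le C$ at every site lying on at most one fast line.

*Step 2: loads of quiet fibers.* Call a fiber of the view $(a,i)$ or $a$ *quiet* if team $a$ is not full. In a quiet fine fiber, the non-base sites on at most one fast line contribute $O(\delta)$ to the load.

At each remaining non-base site $(A,B,D)$, two fast lines meet. This forces two consecutive teams to be full, so $B$ and $D$ are full and the fast lines have index $a+1$. Then (11) gives $w_a(A,B,D)\le w_a(*,B,D)+C$. For each $B$, the load bound for the view $(a+1,1)$ gives

$$
E_D\big[\mathbf 1(D\text{ full})\,e^{w_a(*,B,D)}\big]\le C/q.
$$

So these sites also contribute $O(\delta)$.

Let $\Pi_F$ evaluate a function at the base site of the fiber. For a coarse view, let it evaluate at $(A,*,*)$ and average over $\sigma$. Coarse loads are averages of fine loads, so on every quiet fiber,

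$$
\eta_F-\rho_F+\xi_F=1-\Pi_Fe^w+O(\delta). \tag{23}
$$

*Step 3: quiet sites stay near zero.* Let $\|\cdot\|$ be the maximum over quiet sites. On functions of these sites, the $\Pi_F$ are commuting projections of norm one, since they blank readings or average over $\sigma$. By (23),

$$
\dot w=-\sum_F\Pi_Fw+\sum_F\zeta_F,\qquad\Pi_F\zeta_F=\zeta_F,\qquad\|\zeta_F\|\le\|w\|^2+O(\delta).
$$

Each $e^{-t\Pi_F}$ has norm at most $2$, and $e^{-t\Pi_F}\zeta_F=e^{-t}\zeta_F$. Duhamel's formula gives

$$
\sup\|w\|\le C\big(\sup\|w\|^2+\delta\big),
$$

with suprema over any initial time interval. By continuity, $\|w\|=O(\delta)$. In particular $\|w\|<1$, and (23) is $O(\delta)$.

*Step 4: full patterns.* Let $A$ be full. Given $A$ and $\sigma$, sites where team $a+1$ is not blank contribute at most $4m^3/q$ to the load, by (10). Also $\eta=1$ at every site $(A,*,D)$. This proves (13). It also shows that the fiber of $(a,i)$ with blank reading has load $\bar\rho_a(A,\sigma)+O(\delta)$.

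The only non-quiet fibers through $(A,*,*)$ are these $m$ fine fibers and the coarse fiber of team $a$, which is listed $2g$ times. Therefore

$$
\dot M_a(A,\sigma)=m\big(\bar\rho_a(A,\sigma)-1\big)+2g\Big(\frac{\bar\rho_a(A,0)+\bar\rho_a(A,1)}2-1\Big)+O(\delta),
$$

which is (14).

In the derivative of $H(\lambda)$, all views except $(a,i)$ cancel. Two of the four remaining terms come from quiet fibers. Hence

$$
\dot H(\lambda)=\eta_\lambda-\rho(\lambda)-1+\bar\rho_a(A,\sigma)+O(\delta),
$$

where $\eta_\lambda=m$ for a fast line and $\eta_\lambda=1/2$ otherwise. This proves (15).

Finally, (11) and Step 3 give $w_a(A,b^i,D)=w_a(A,*,D)+H(\lambda)+O(\delta)$. If a non-fast line reaches $H(\lambda)=1$, then

$$
\rho(\lambda)\ge\tfrac12(1-1/q)\,e^{1-O(\delta)}E_De^{w_a(A,*,D)}\ge\bar\rho_a(A,\sigma)-O(\delta).
$$

The left derivative of $H(\lambda)$ is then at most $-1/2+O(\delta)<0$, which is impossible at a first hitting time. $\square$

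***Proof of Theorem 2.4.*** We combine an $L^2$ descent argument, as in Carlier (2022), with an induction over slices based on the decomposition of Hoeffding (1948).

For **(i)**, put $u=\theta-\theta^*$ and $\chi(u)=\mathbf C\,(\psi'(\theta^*+u)-\psi'(\theta^*))$. Pointwise, $\Lambda^{-1}\le\chi'\le\Lambda$ with $\Lambda=\kappa L$. Let $E_S$ be conditional expectation given $x_S$ under $\mu$. The update for $S$ adds the function $\Phi_S(u)$ of $x_S$ determined by $E_S\chi(u+\Phi_S(u))=0$. The mean value theorem gives

$$
|\Phi_S(u)-\Phi_S(u')|\le\Lambda^2E_S|u-u'|. \tag{24}
$$

For a set $U$ of variables, let $\|u\|_U=\max_{x_U}\|u(x_U,\cdot)\|_{L^2}$. We prove by induction on $|U|$ that $\|u\|_U\le C\gamma^k\|u_0\|_\infty$ throughout sweep $k$, enlarging $C$ and $\gamma<1$ at each stage. Taking $U$ to be all variables then gives (5).

Fix $x_U$ and work in $L^2$ of this slice. Call a listed set $S$ *internal* if $S\supseteq U$, and let $\mathcal V$ be the space of sums of functions of internal sets. The energy $\mathcal G(v)=E\int_0^v\chi$ is comparable to $\|v\|^2$. Its gradient has norm at most $\Lambda\|v\|$, so $\sqrt{\mathcal G}$ is Lipschitz.

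First apply only the internal updates to $v\in\mathcal V$, obtaining $v^{(1)},v^{(2)},\dots$, with $v^{(0)}=v$. Since the $E_S$ are commuting orthogonal projections, we can write $v=\sum_av_a$, where $v_a$ depends on the $a$th internal set and $\|v_a\|\le\|v\|$. As $\chi(v^{(a)})$ is orthogonal to $v_a$,

$$
\Lambda^{-1}\|v\|^2\le\langle\chi(v),v\rangle=\sum_a\langle\chi(v)-\chi(v^{(a)}),v_a\rangle\le\Lambda\|v\|\sum_a\|v-v^{(a)}\|.
$$

Each update lowers $\mathcal G$ by at least $\|v^{(a)}-v^{(a-1)}\|^2/(2\Lambda)$. So these updates together contract $\sqrt{\mathcal G}$ by a factor $\gamma_0<1$ depending only on $N$ and $\Lambda$.

Now return to the full iteration. Let $P_j$ average out variable $j$, and write $u=v+b$ with $v=\prod_{j\in U}(1-P_j)u$. On the slice, $v\in\mathcal V$. Expanding the product and using Jensen's inequality gives

$$
\|b\|\le\sum_{U'\subsetneq U}\|u\|_{U'}.
$$

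A non-internal update leaves $v$ unchanged. An internal update adds to $v$ a function of $x_S$, which must equal $\Phi_S(v+b')$, where $b'$ is the new value of $b$. By (24), one sweep therefore satisfies

$$
\sqrt{\mathcal G(v_{\rm new})}\le\gamma_0\sqrt{\mathcal G(v)}+C\max\|b\|,
$$

with the maximum taken over the sweep. For $U=\emptyset$ we have $b=0$. Otherwise $\|b\|$ decays geometrically by the induction hypothesis. This proves **(i)**, including all intermediate iterates.

For **(ii)**, choose a compact interval inside the range of $f'$ that contains $f'(I)$ in its interior. Continue $\psi$ outside this interval by its second-order Taylor polynomials at the endpoints. Part **(i)** applies to the modified function, with the same $\theta^*$. If $\varepsilon_0$ is small, all its iterates take values in the interval. They then solve the original equations (2), whose solutions are unique. $\square$
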